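\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\SCvx}{\texttt{SCvx}}

\title{\LARGE\bf A Direct Proof of the Convergence Theorem
for Successive Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mao, Szmuk and
A\c{c}\i kme\c{s}e that limit points of the Successive Convexification
algorithm are constrained stationary points of its penalty problem. The
proof fixes a length $\delta$ and inspects, in each succession, the last
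trial whose trust region radius is at least $\delta$. Whether that trial
is accepted or rejected, the ratio test bounds the decrease available
within distance $\delta$, and the theorem follows by passing to the
limit. No descent direction, Cauchy decrease estimate, or lower bound on
the accepted radii is needed. Two examples show that two hypotheses used
in the original proof, compactness of the feasible set and a bound on
the state step, cannot be dropped from the statement.
\end{abstract}

%======================================================================
\section{INTRODUCTION}

We give a simpler proof of the main theorem of Mao, Szmuk and
A\c{c}\i kme\c{s}e \cite[Theorem~4]{MSA} on the Successive
Convexification (\SCvx) algorithm. \SCvx\ is designed for optimal
control problems with nonlinear dynamics, such as powered landing and
vehicle path planning. It penalizes the defect in the dynamics,
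linearizes that defect, and minimizes the resulting convex cost over a
trust region. The theorem asserts that an infinite sequence of iterates
has limit points, and that each of them is a constrained stationary
point of the penalty problem.

The proof in \cite{MSA}, carried over to discrete time in \cite{MSXA},
argues by contradiction. It constructs a descent direction at a
nonstationary limit point, shows that all short steps nearby are
accepted, bounds the accepted radii from below, and uses an auxiliary
subproblem at the limit point to force a fixed decrease infinitely
often. Luo, Elango and A\c{c}\i kme\c{s}e \cite{LEA} correct several
points of \cite{MSXA} but do not replace this argument. They also note
that Zhang, Kim and Lasdon \cite{ZKL} had proved global convergence of a
closely related method.

Trust region methods for such composite costs go back to Fletcher
\cite{Fletcher} and Yuan \cite{Yuan}. The shortest treatments known to
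us use a criticality measure \cite{CGT,BE}; see \cite{Manns,Antil} for
recent infinite dimensional analyses of this kind. Even when specialized
to \SCvx, that route takes four steps. It proves a Cauchy decrease
estimate, deduces that radii small relative to the measure are accepted,
bounds the accepted radii from below, and uses continuity of the measure
to reach the limit point.

Our proof needs none of these steps. It exploits two features of \SCvx\
that the general theories do not assume: subproblems are solved exactly,
and the radius is restored to at least $\Delta_l>0$ after each accepted
step. Fix $\delta\le\Delta_l$ and consider the last trial of a
succession with radius at least $\delta$. If it is accepted, its
predicted decrease is bounded by a multiple of the actual decrease,
which tends to zero along the iteration. If it is rejected, its
predicted decrease is bounded by a multiple of the linearization error,
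which is $o(\delta)$. So the cost at a limit point cannot be lowered by
more than $o(\delta)$ within distance $\delta$.

Several ingredients are old. Examining a rejected trial is the standard
device for the Armijo rule \cite[Prop.~1.2.1]{Bertsekas}. A minimum
opening radius is used by Mart\'inez and Santos \cite{MS}. Describing a
model only through a two-sided error bound is the viewpoint of
Drusvyatskiy, Ioffe and Lewis \cite{DIL}. The final passage to
multipliers is classical. What we have not found elsewhere is the
selection of the trial by a length fixed in advance, which removes the
four steps above.

The contributions are: 1) a direct proof of the theorem under the
hypotheses used in \cite{MSA}; 2) examples showing that it is false
without two of them, compactness of the feasible set and a bound on the
state step. Both are invoked in \cite{MSA} as consequences of the
problem formulation, but neither follows from it.

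%======================================================================
\section{SUCCESSIVE CONVEXIFICATION}

\subsection{Problem Formulation}

Write $z=(x,u)$ for a state and control pair in
$Z=W_{1,\infty}[0,T]^n\times L_\infty[0,T]^m$, with norm
$\|z\|=\max\{\|x\|_\infty,\|\dot x\|_\infty,\|u\|_\infty\}$. Given
compact convex sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$, let
$F$ be the set of pairs with $x(0)=x_0$, $x(t)\in X$ and $u(t)\in U$
almost everywhere. The cost, the defect in the dynamics, and the penalty
function are
\begin{align*}
\Psi(z)&=\varphi(x(T),T)+\int_0^T\ell(x(t),u(t),t)\,dt,\\
g(z)(t)&=\dot x(t)-f(x(t),u(t),t),\\
\gamma(v)&=\esssup_{0\le t\le T}\|v(t)\|_1 .
\end{align*}
Here $\varphi,\ell,f$ are continuously differentiable and $\varphi,\ell$
are convex. Fix a weight $\lambda>0$.

\begin{problem}[\textbf{Penalty Problem}]\label{prob:pen}
Minimize $J(z)=\Psi(z)+\lambda\gamma(g(z))$ over $z\in F$.
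\end{problem}

Only the following properties will be used.
\begin{itemize}
\item $F$ is a closed convex subset of a Banach space $Z$.
\item $\Psi$ is convex, locally Lipschitz, and bounded below on $F$.
\item $g$ is a $C^1$ map into a Banach space with norm $\gamma$, and
$g'$ is bounded and uniformly continuous on $F$.
\end{itemize}
The last property holds because $g'(z)(d,w)=\dot d-f_xd-f_uw$, and
$f_x,f_u$ are continuous on the compact set $X\times U\times[0,T]$. All
three also hold for any $C^1$ map $g$ and convex $C^1$ cost $\Psi$ when
$F$ is compact and convex. This is the abstract setting of
\cite[Sec.~III]{MSA}, and it includes discretized problems. Our proofs
therefore cover both settings.

\subsection{Algorithm Description}

Linearizing the defect at $z$ gives the convex model
\[
L_z(y)=\Psi(y)+\lambda\gamma\bigl(g(z)+g'(z)(y-z)\bigr),
\]
which satisfies $L_z(z)=J(z)$. This is the model analyzed in \cite{MSA},
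where the argument of $\gamma$ is the \emph{virtual control} term. Let
$|\cdot|$ be a seminorm on $Z$ with $|\cdot|\le\|\cdot\|$.

\begin{problem}[\textbf{Convex Subproblem}]\label{prob:sub}
Given $z\in F$ and $\Delta>0$, minimize $L_z(y)$ over $y\in F$ subject
to $|y-z|\le\Delta$.
\end{problem}

\begin{algorithm}
\caption{\SCvx\ \cite{MSA}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} $z^1\in F$, $\Delta^1>0$, $\Delta_l>0$,
$\alpha>1$, and $0<\rho_0<\rho_1<\rho_2<1$. Set $k=1$ and
$\Delta=\Delta^1$.
\STATE \textbf{Step 1} Let $z^+$ be any solution of
Problem~\ref{prob:sub} at $(z^k,\Delta)$.
\STATE \textbf{Step 2} Put $P=J(z^k)-L_{z^k}(z^+)\ge0$. If $P=0$, stop.
Otherwise put $r=(J(z^k)-J(z^+))/P$.
\STATE \textbf{Step 3} If $r<\rho_0$, \emph{reject}: divide $\Delta$ by
$\alpha$ and return to Step~1.
\STATE If $r\ge\rho_0$, \emph{accept}: put $z^{k+1}=z^+$ and
$\Delta^{k+1}=\max\{\beta\Delta,\Delta_l\}$, where $\beta$ is
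$1/\alpha$, $1$ or $\alpha$ according as $r<\rho_1$,
$\rho_1\le r<\rho_2$ or $r\ge\rho_2$. Set $\Delta=\Delta^{k+1}$,
increase $k$ by one, and return to Step~1.
\end{algorithmic}
\end{algorithm}

A \emph{trial} is one pass through the steps of Algorithm~\ref{alg}, and
\emph{succession} $k$ consists of the trials made at $z^k$. Their radii
are $\Delta^k,\Delta^k/\alpha,\Delta^k/\alpha^2,\dots$, with
$\Delta^k\ge\Delta_l$ for $k\ge2$. Rejections may take the radius below
$\Delta_l$. Positivity of $\Delta_l$ is required by the proof in
\cite{MSA} and is explicit in \cite{MSXA}. The values
$\Delta_l=\rho_0=0$ in the simulation of \cite{MSA} lie outside both
that proof and ours.

\begin{assumption}[\textbf{Step Bound}]\label{as:step}
There is a constant $K$ such that every trial satisfies
$\|z^+-z^k\|\le K\Delta$.
\end{assumption}

This holds automatically, with $K=1$, when $|\cdot|=\|\cdot\|$. In
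\cite{MSA} the trust region is written for the control alone,
$|(d,w)|=\|w\|_\infty$, and the state step is said to be bounded as a
consequence. That bound enters the proof of \cite[Lemma~3]{MSA}, where
$o(\|z^+-z^k\|)$ is replaced by $o(\Delta)$. Example~\ref{ex:step} shows
that it has to be assumed.

%======================================================================
\section{CONVERGENCE ANALYSIS}

The first subsection recalls the notion of stationarity and a classical
multiplier rule, neither of which involves the algorithm. The second
contains the convergence proof.

\subsection{Stationary Points of the Penalty Problem}

Since $J$ is locally Lipschitz, its generalized directional derivative
\[
dJ(\bar z,s)=\limsup_{z\to\bar z,\ \tau\downarrow0}
\frac{J(z+\tau s)-J(z)}{\tau}
\]
is sublinear in $s$ and bounded by a multiple of $\|s\|$
\cite[Prop.~2.1.1]{Clarke}. The generalized differential
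$\partial J(\bar z)$ is the set of linear functionals
$\nu\le dJ(\bar z,\cdot)$. Each of them is continuous.

\begin{definition}[\textbf{Stationarity}]
A point $\bar z\in F$ is \emph{stationary} if some
$\nu\in\partial J(\bar z)$ satisfies $\langle\nu,y-\bar z\rangle\ge0$
for all $y\in F$.
\end{definition}

In \cite{MSA}, $F$ is described by inequalities and stationarity is
written with multipliers. For that form we need the following part of
\cite[Assumption~1]{MSA}.

\begin{assumption}[\textbf{LICQ}]\label{as:licq}
$F=\{z:h_j(z)\le0,\ 1\le j\le q\}$ with each $h_j$ Fr\'echet
differentiable, and the gradients $\nabla h_j(\bar z)$ for
$j\in I=\{j:h_j(\bar z)=0\}$ are linearly independent.
\end{assumption}

The set $S$ of constrained stationary points in \cite{MSA} consists of
the $\bar z\in F$ for which there are $\sigma_j\ge0$ with
\[
0\in\partial J(\bar z)+\sum_{j\in I}\sigma_j\nabla h_j(\bar z).
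\]

\begin{lemma}\label{lem:mult}
Suppose that $\bar z\in F$ and
\begin{equation}\label{eq:first}
J(y)\ge J(\bar z)-o(\|y-\bar z\|)\quad\text{as }y\to\bar z\text{ in }F.
\end{equation}
Then $\bar z$ is stationary. Under Assumption~\ref{as:licq},
$\bar z\in S$.
\end{lemma}

\begin{proof}
For $s\in F-\bar z$ the segment from $\bar z$ to $\bar z+s$ lies in $F$,
so \eqref{eq:first} gives $dJ(\bar z,s)\ge0$. By the Mazur--Orlicz form
of the Hahn--Banach theorem \cite{Simons}, a sublinear function that is
nonnegative on a convex set dominates a linear functional $\nu$ that is
nonnegative on that set. This proves stationarity.

Under Assumption~\ref{as:licq}, choose $s_0$ with
$\langle\nabla h_j(\bar z),s_0\rangle=-1$ for all $j\in I$. Suppose
$\langle\nabla h_j(\bar z),s\rangle\le0$ for all $j\in I$. For $\eta>0$
we have $\bar z+\tau(s+\eta s_0)\in F$ when $\tau>0$ is small, so
$\langle\nu,s+\eta s_0\rangle\ge0$. Hence $\langle\nu,s\rangle\ge0$.
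Thus $-\nu$ is nonpositive wherever these finitely many gradients all
are, and by Farkas' lemma it is a nonnegative combination of them.
\end{proof}

\subsection{Convergence of the Iterates}

Let $\omega(\delta)$ be the supremum of $\|g'(y)-g'(z)\|$ over
$y,z\in F$ with $\|y-z\|\le\delta$, and put
$e(\delta)=\lambda\delta\,\omega(\delta)$. Uniform continuity gives
$e(\delta)=o(\delta)$. For such $y$ and $z$, the triangle and mean value
inequalities give
\begin{equation}\label{eq:taylor}
\begin{split}
|J(y)-L_z(y)|&\le\lambda\gamma\bigl(g(y)-g(z)-g'(z)(y-z)\bigr)\\
&\le e(\delta).
\end{split}
\end{equation}
The next lemma is the only estimate we need about the algorithm.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:step} hold, and let succession $k$ end in an
accepted trial. If $y\in F$, $\|y-z^k\|\le\delta$ and
$0<\delta\le\Delta^k$, then
\begin{equation}\label{eq:key}
J(z^k)-L_{z^k}(y)\le
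\frac{J(z^k)-J(z^{k+1})}{\rho_0}+\frac{e(K\alpha\delta)}{1-\rho_0}.
\end{equation}
\end{lemma}

\begin{proof}
Take the last trial of succession $k$ with radius $\Delta\ge\delta$. Let
$z^+$ be its solution and $P$ its predicted decrease. The point $y$ is
feasible for this trial, so the left side of \eqref{eq:key} is at most
$P$. Both terms on the right are nonnegative.

If the trial is accepted, then $\rho_0P\le J(z^k)-J(z^{k+1})$.

If it is rejected, the next radius $\Delta/\alpha$ is less than
$\delta$, so $\|z^+-z^k\|\le K\alpha\delta$. Since $r<\rho_0$,
\[
(1-\rho_0)P<(1-r)P=J(z^+)-L_{z^k}(z^+),
\]
and this is at most $e(K\alpha\delta)$ by \eqref{eq:taylor}.
\end{proof}

We now obtain \cite[Theorem~4]{MSA}, with the hypotheses of its proof
written out.

\begin{theorem}\label{thm:main}
Let \SCvx\ generate an infinite sequence $\{z^k\}$, and let
Assumption~\ref{as:step} hold.
\begin{enumerate}
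\item Limit points exist if $F$ is compact, or more generally if the
iterates lie in a compact set.
\item With or without compactness, every limit point $\bar z$ satisfies
\eqref{eq:first} and is stationary for Problem~\ref{prob:pen}. Under
Assumption~\ref{as:licq}, $\bar z\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is sequential compactness. For part 2, let $z^{k_i}\to\bar z$.
Then $\bar z\in F$. The values $J(z^k)$ decrease and $J$ is continuous,
so the whole sequence $J(z^k)$ tends to $J(\bar z)$.

Take $y\in F$ with $0<\delta:=2\|y-\bar z\|\le\Delta_l$. For large $i$
we have $\|y-z^{k_i}\|\le\delta\le\Delta^{k_i}$. Combine \eqref{eq:key}
with \eqref{eq:taylor} at $z^{k_i}$ and let $i\to\infty$:
\begin{equation}\label{eq:limit}
J(\bar z)-J(y)\le e(\delta)+\frac{e(K\alpha\delta)}{1-\rho_0}.
\end{equation}
The right side is $o(\|y-\bar z\|)$. This is \eqref{eq:first}, and
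Lemma~\ref{lem:mult} applies.
\end{proof}

\begin{remark}
The finite cases need no new argument. If the algorithm stops at $z^k$,
then $L_{z^k}\ge J(z^k)$ near $z^k$ in $F$, and \eqref{eq:taylor} gives
\eqref{eq:first} at $z^k$. If succession $k$ rejects forever, only the
second case in the proof of Lemma~\ref{lem:key} occurs, which gives
\eqref{eq:limit} at $\bar z=z^k$ for small $\delta$. In both cases $z^k$
is stationary.
\end{remark}

\begin{remark}
The derivation of \eqref{eq:first} from \eqref{eq:taylor} uses neither
convexity of $F$ nor convexity of the model. These are the properties
from which the Cauchy decrease estimate is usually derived.
\end{remark}

In continuous time $F$ is in general not compact, and limit points may
fail to exist (Example~\ref{ex:compact}). Lemma~\ref{lem:key} still
shows that the iterates approach stationarity, in the sense of the usual
criticality measure
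\[
\chi(z)=\sup\{J(z)-L_z(y):y\in F,\ \|y-z\|\le1\}\ge0 .
\]

\begin{corollary}
If \SCvx\ generates an infinite sequence and Assumption~\ref{as:step}
holds, then $\chi(z^k)\to0$.
\end{corollary}

\begin{proof}
Let $k\ge2$ and $0<\delta\le\min\{1,\Delta_l\}$. For $y$ as in the
definition of $\chi(z^k)$, apply Lemma~\ref{lem:key} to
$z^k+\delta(y-z^k)$. By convexity of $L_{z^k}$, the right side of
\eqref{eq:key} is at least $\delta\chi(z^k)$. The values $J(z^k)$
decrease and are bounded below, so
\[
\limsup_{k\to\infty}\chi(z^k)\le
\frac{e(K\alpha\delta)}{(1-\rho_0)\delta}.
\]
Now let $\delta\to0$.
\end{proof}

%======================================================================
\section{EXAMPLES}

This section is not needed for the proof. It shows that neither
compactness in part~1 of Theorem~\ref{thm:main} nor
Assumption~\ref{as:step} in part~2 can be omitted. Both examples have
$n=m=1$, $x_0=0$, $X=[-1,1]$ and $\lambda=1$.

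\begin{example}[\textbf{No Limit Point}]\label{ex:compact}
Let $T=\frac12$, $U=[-\frac12,\frac12]$ and $\Psi=\int_0^Tx^2\,dt$. Put
$f=|u|^{1/t}$ for $t>0$ and $f=0$ for $t\le0$. This function is $C^1$
where $|u|<1$ and $t<1$, and a smooth cutoff makes it $C^1$ everywhere
without changing it near $U\times[0,T]$. Use the full norm for the trust
region, take $\Delta^1=\Delta_l=1$ and $\rho_0\le\frac12$, and start at
$z^1=(0,\frac12)$.

At $z^k=(0,u^k)$ with $0<u^k\le\frac12$, the model is
\[
\int_0^Tx^2\,dt+\Bigl\|\dot x-(u^k)^{1/t}
\Bigl(1+\frac{u-u^k}{t\,u^k}\Bigr)\Bigr\|_\infty .
\]
It vanishes only at $z^+=(0,(1-t)u^k)$. This point lies in $F$ and in
the trust region, so it is the unique solution, and $P=J(z^k)>0$. Since
$(1-t)^{1/t}\le\frac12$, we have $J(z^+)\le\frac12J(z^k)$, and the trial
is accepted. Hence
\[
u^k(t)=\tfrac12(1-t)^{k-1}.
\]
These controls tend to $0$ at every $t>0$, while
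$\|u^k\|_\infty=\frac12$. No subsequence converges in $Z$, although $X$
and $U$ are compact.
\end{example}

A related compactness gap in \cite{MSXA}, caused there by an unbounded
domain, was pointed out in \cite{LEA}.

\begin{example}[\textbf{Nonstationary Limit}]\label{ex:step}
Let $T=1$, $U=[-1,1]$, $f=-x^2$ and $\Psi=-x(1)+\int_0^1u\,dt$. Impose
the trust region on the control alone. At $z=(0,c)$ with a constant
$c\in[-\frac12,0]$, we have $J(z)=c$ and
\[
L_z(x,u)=\|\dot x\|_\infty-x(1)+\int_0^1u\,dt .
\]
Put $u^+=\max\{c-\Delta,-1\}$. Since $x(1)\le\|\dot x\|_\infty$ on $F$,
both $(0,u^+)$ and $(t\mapsto t,\,u^+)$ solve Problem~\ref{prob:sub},
with $P=c-u^+\in(0,1]$. The first solution has cost $J=u^+$, so $r=1$
and it is accepted. The second has cost $J=u^++1$, so $r\le0$ and it is
rejected.

Start at $z^1=(0,0)$. In succession $k$, let the solver return the
second solution until $\Delta\le2^{-k-1}$, and then the first. The
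iterates converge to $\bar z=(0,\bar c)$ with
$\bar c\in[-\frac12,0]$. For $s=(0,-\frac12)$ we have $\bar z+s\in F$
and $dJ(\bar z,s)=-\frac12$. Thus $\langle\nu,s\rangle<0$ for every
$\nu\in\partial J(\bar z)$, and $\bar z$ is not stationary.
\end{example}

%======================================================================
\section{CONCLUSIONS}

Stationarity of the limit points of \SCvx\ follows from inequality
\eqref{eq:key}, which is the ratio test applied to one suitably chosen
trial. The same inequality shows that the criticality measure tends to
zero even when no limit point exists. Existence of limit points needs a
compactness hypothesis beyond that on $X$ and $U$. Stationarity needs a
bound on the state step, which is obtained by imposing the trust region
on the whole step.

\end{document}
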